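# Sharp Rates for Stepsize Hierarchies in Problem-Parameter-Free Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive single-loop bilevel methods compute three stepsizes from three accumulators of squared gradient norms. Existing analyses fix one such rule, or one small family. We treat the rule as the unknown. For the decentralized stepsize-tracking scheme underlying AdaSDBO (Zhai et al., 2025), we determine the worst-case convergence rate of every monotone, polynomially varying hierarchical rule, up to one logarithmic factor. The rate is an explicit sum of three costs: stalling, disagreement and lag. The best rule whose upper-level stepsize ignores the inner accumulators has rate $\widetilde\Theta(T^{-1/2})$. The best product hierarchy has rate $\widetilde\Theta(T^{-(\sqrt{17}-3)/2})$. A hierarchy based on a maximum achieves $\widetilde\Theta(T^{-2/3})$, and no rule achieves $O(T^{-2/3})$. The formula also shows that AdaSDBO has no uniform rate for heterogeneous agents, contrary to its stated $\widetilde O(1/T)$ guarantee.

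## 1 Introduction

Bilevel optimization models tasks, such as hyperparameter selection and meta-learning, whose objective depends on the solution of a second problem. Single-loop methods update an upper variable, a lower variable and an auxiliary variable together (Dagréou et al., 2022). They extend to networks of agents with private data (Dong et al., 2023), but their stepsizes depend on constants that the agents rarely know.

AdaSDBO (Zhai et al., 2025) addresses this with two devices. The agents average scalar accumulators of squared gradient norms, which is called *stepsize tracking*. They then combine the accumulators in a *hierarchy*, dividing the upper-level step by a product of two accumulators so that the inner variables can keep up. No gradient trackers are transmitted.

The product is one choice among many. One could take a maximum, change the exponents, or drop the coupling. In a network the choice matters, because local gradients need not vanish at a solution and the accumulators can grow forever. We therefore ask:

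> **How does the convergence rate depend on the stepsize hierarchy, and which hierarchy is best?**

### 1.1 Main Contributions

- **A rate formula.** Theorem 3.9 bounds the worst-case error of every admissible rule from above and below, with a gap of one factor $\log T$. The rule need not be a power law. The lower bounds use two agents and fixed dimensions.
- **Optimal hierarchies.** The best rate exponent is $1/2$ without coupling, $(\sqrt{17}-3)/2$ with product coupling, and $2/3$ overall (Corollary 3.12). Our rule with exponent $2/3$ also adapts to the unknown heterogeneity, and gives $O(1/T)$ when there is none (Corollary 3.11).
- **The rate of AdaSDBO.** Its worst-case average squared hypergradient stays bounded away from zero. Remark 3.13 locates the error in the published analysis.

**Table 1.** Worst-case rates $\widetilde\Theta(T^{-\kappa})$. Here $X$ is the upper accumulator, $Z$ is the larger inner accumulator, and $Y=\max\{X,Z\}$. The inner stepsizes decay with exponent $\beta$.

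| Rule | Upper stepsize | $\beta$ | $\kappa$ |
|---|---|---|---|
| Separate AdaGrad-Norm | $X^{-1/2}$ | $1/2$ | $0$ |
| AdaSDBO | $(XZ)^{-1/2}$ | $1/2$ | $0$ |
| Best uncoupled rule | $X^{-1/2}$ | $1/4$ | $1/2$ |
| Best product rule | $X^{-\kappa/2}Z^{-\kappa^2/2}$ | $\kappa/2$ | $(\sqrt{17}-3)/2\approx0.562$ |
| Best exponent overall | $Y^{-1/3}/\log(eY)$ | $1/3$ | $2/3$ |

### 1.2 Related Works

**Adaptive Hierarchies.** The accumulators come from AdaGrad-Norm (Ward et al., 2020). Yang et al. (2022) showed that separate adaptive stepsizes can fail in minimax problems for lack of time-scale separation. TiAda (Li et al., 2023) restores separation with a maximum and unequal exponents, and our best rule borrows this idea. The product hierarchy was introduced in the centralized method S-TFBO (Yang et al., 2025).

**Decentralized Methods.** Chen et al. (2023) proposed consensus on adaptive stepsizes, and Huang et al. (2024) combined stepsize tracking with TiAda. Decentralized gradient descent has a bias proportional to its stepsize (Yuan et al., 2016). With tuning, its single-level nonconvex rate is $O(1/T+(\zeta/T)^{2/3})$ at heterogeneity $\zeta$ (Koloskova et al., 2020).

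**Lower Bounds.** Bojovic et al. (2026) showed that a nonvanishing gradient slows AdaGrad on composite problems. Our stalling instance has a similar cause. Prescribing gradients along a line and interpolating afterwards follows Cartis et al. (2010).

### 1.3 Comparisons with Prior Approaches

Earlier guarantees for adaptive hierarchies are upper bounds for particular rules. We know of no previous characterization over a general class of rules, and no previous optimality result for a form of coupling in this scheme. For stepsize tracking, Huang et al. (2024) obtain exponents approaching $1/2$ on stochastic minimax problems. Corollary 3.11 reaches $2/3$ on deterministic bilevel problems, matching tuned single-level decentralized gradient descent up to logarithms. SLDBO (Dong et al., 2023) attains $O(1/T)$ with tuned stepsizes and gradient trackers, and lies outside the scheme studied here.

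## 2 Algorithm Development

### 2.1 Problem Model

A network of $n$ agents solves
$$
\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^q}l(x,y),
$$
where $f=\frac1n\sum_if_i$ and $l=\frac1n\sum_il_i$.

**Assumption 2.1.** The mixing matrix $W$ is nonnegative and doubly stochastic, and $\|W-\mathbf 1\mathbf 1^\top/n\|_2\le\rho$ for some $\rho\in(0,1)$.

For $w=(x,y,v)$, the local directions are
$$
g_i^x=\nabla_xf_i-\nabla_x\nabla_yl_i\,v,\qquad g_i^y=\nabla_yl_i,\qquad g_i^v=\nabla_y\nabla_yl_i\,v-\nabla_yf_i .
$$
Let $g=\frac1n\sum_ig_i$. Let $v^*(x)=[\nabla_y\nabla_yl]^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$, and put $w^*(x)=(x,y^*(x),v^*(x))$. Then $g(w^*(x))=(\nabla\Phi(x),0,0)$.

### 2.2 Algorithm Development

A *rule* is a triple of positive functions $\eta_x,\eta_y,\eta_v$ of $M=(M^x,M^y,M^v)\in[1,\infty)^3$.

> **Algorithm 1: Stepsize tracking with a general rule, at agent $i$**
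>
> Start from a common point $w_0$ and $M_{i,0}=(1,1,1)$. For $t=0,1,\dots$ and each block $b\in\{x,y,v\}$:
> 1. Compute $g^b_{i,t}=g_i^b(w_{i,t})$ and $\hat M^b_{i,t}=M^b_{i,t}+\|g^b_{i,t}\|^2$.
> 2. Set $w^b_{i,t+1}=\sum_jW_{ij}\big(w^b_{j,t}-\eta_b(\hat M_{j,t})\,g^b_{j,t}\big)$.
> 3. Set $M^b_{i,t+1}=\sum_jW_{ij}\hat M^b_{j,t}$.

**Definition 2.2.** A rule is *admissible* if:

1. each $\eta_b$ is nonincreasing in each argument;
2. for some $K$, $|\log\eta_b(M)-\log\eta_b(M')|\le K\|\log M-\log M'\|_\infty$ for all $b,M,M'$;
3. $\eta_b(M)\to0$ as $M^b\to\infty$, for $b\in\{y,v\}$;
4. $\eta_x$ depends only on $X=M^x$ and $Z=\max\{M^y,M^v\}$. We write it as $\eta_x(X,Z)$.

**Power Rules.** For $\alpha,\beta>0$ and $\nu\ge0$, the following rules are admissible:
$$
\eta_x=X^{-\alpha}Z^{-\nu},\qquad \eta_y=(M^y)^{-\beta},\qquad \eta_v=Z^{-\beta}\ \text{ or }\ (M^v)^{-\beta}. \tag{1}
$$
The rule of AdaSDBO, with any coefficients and any common initial accumulator, is admissible. It is within constant factors of (1) with $\alpha=\beta=\nu=1/2$. AdaSDBO also projects $v$ onto a set $\mathcal V$. We omit that step, since a bounded set containing $v^*$ would require problem knowledge.

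## 3 Theoretical Analysis

### 3.1 Technical Challenges

- **Unknown growth.** Each accumulator may stay bounded, grow linearly, or alternate between the two, so no stepsize schedule can be assumed.
- **Loss of separation.** Heterogeneity can shrink the inner stepsizes while the upper stepsize stays large. The inner variables then lag behind their targets.
- **Hidden errors.** Lag can cancel the true hypergradient in the computed direction, so the upper accumulator records little of the error. A sharp lower bound must sustain this cancellation with a bounded objective.

### 3.2 Assumptions and Definitions

Fix $L\ge1$.

**Assumption 3.1.** The functions $f_i,l_i$ are $C^2$, and $l_i(x,\cdot)$ is $1/L$-strongly convex. The maps $f_i$, $\nabla f_i$, $\nabla l_i$, $\nabla_x\nabla_yl_i$ and $\nabla_y\nabla_yl_i$ are $L$-Lipschitz.

**Assumption 3.2.** We have $\|w_0\|\le L$, and $|\Phi(x)|\le L$ and $\|\nabla_yl_i(x,0)\|\le L$ for all $x$ and $i$.

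Let $\mathcal P(L)$ be the class of instances satisfying both. Assumption 3.1 collects the conditions of Zhai et al. Assumption 3.2 is additional: it restricts our upper bounds and strengthens our lower bounds.

**Definition 3.3.** Let $\bar w_t=\frac1n\sum_iw_{i,t}$ and $\Delta_t=\sum_i\|w_{i,t}-\bar w_t\|^2$. For $T\ge2$, put
$$
G_T=\sum_{t<T}\|\nabla\Phi(\bar x_t)\|^2,\qquad \mathcal E_T=\frac1T\Big(G_T+\sum_{t<T}\Delta_t\Big).
$$
A rule *has rate* $O(T^{-k})$ if $\sup_{\mathcal P(L)}\mathcal E_T=O(T^{-k})$ for every $L$ and $W$. Its *exponent* $\kappa$ is the supremum of such $k$.

**Definition 3.4.** The slower inner stepsize and the time-scale ratio are
$$
\lambda(X,Z)=\min_{b\in\{y,v\}}\eta_b(X,Z,Z),\qquad r(X,Z)=\frac{\eta_x(X,Z)}{\lambda(X,Z)}.
$$
For $\theta\in(0,1]$, the *stalling*, *disagreement* and *lag* costs are
$$
\mathsf S(T)=\max_b\frac1{\eta_b(T,T,T)},\qquad \mathsf D(T)=\max_b\max_{M\in[1,T]^3}\eta_b(M)^2M^b,
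$$
$$
\Lambda_\theta(T)=\max\Big\{\min\{Z,\ r(X,Z)^2X\}\ :\ X,Z\in[1,T],\ r(X,Z)\ge\theta\Big\},
$$
where an empty maximum is zero. Set $\mathsf C_\theta=\mathsf S+\mathsf D+\Lambda_\theta$.

The parameter $\theta$ is the ratio below which a class of problems has separated time scales. The rule does not know it.

### 3.3 Theoretical Results

Fix an admissible rule, on which all constants may depend. Write $u^y_t=\bar y_t-y^*(\bar x_t)$ and $u^v_t=\bar v_t-v^*(\bar x_t)$. Let $M_t=\frac1n\sum_iM_{i,t}$.

**Lemma 3.5 (Accumulated Errors).** For every $L$ and $W$ there are $\theta\in(0,1]$ and $C$ such that every instance in $\mathcal P(L)$ satisfies $\mathcal E_T\le C$ and
$$
G_T+\sum_{t<T}\big(\Delta_t+\|u_t^y\|^2+\|u_t^v\|^2\big)\le C\,\mathsf C_\theta(N)\log N,\qquad N:=\min\Big\{T,\ 1+\max_bM_T^b\Big\}.
$$

The next three lemmas realize the three costs. In each, the instance uses the network $W_2=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$, has $p\le2$ and $q\le4$, and lies in $\mathcal P(L)$. The constants $L$ and $c>0$ depend only on the rule and $\theta$.

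**Lemma 3.6 (Stalling).** Some instance has $G_T\ge c\min\{T,\,1/\eta_x(T,T)\}$.

**Lemma 3.7 (Disagreement).** For each $b$ and $M\in[1,T]^3$, some instance has $T\mathcal E_T\ge c\,\eta_b(M)^2M^b$. For $b\in\{x,y\}$, the same bound holds for $G_T$.

**Lemma 3.8 (Lag).** Let $X,Z\in[1,T]$, $16\le H\le Z$ and $\omega=\max\{\lambda(X,Z),1/H\}$. If
$$
\theta\omega\le\eta_x(X,Z)\qquad\text{and}\qquad H\omega^2\le X\eta_x(X,Z)^2,
$$
then some instance has $G_T\ge cH$.

These lemmas give the main result.

**Theorem 3.9.** For every admissible rule, let $\mathcal R_\theta(T)=\min\{1,\mathsf C_\theta(T)/T\}$.

**(a)** For every $L$ and $W$ there are $\theta$ and $C$ such that, for all $T\ge2$,
$$
\sup_{\mathcal P(L)}\mathcal E_T\le C\,\mathcal R_\theta(T)\log T .
$$
**(b)** For every $\theta$ there are $L$ and $c>0$ such that, on $W_2$ and for all $T\ge2$,
$$
\sup_{\mathcal P(L)}\mathcal E_T\ge c\,\mathcal R_\theta(T).
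$$
If the term $b=v$ is left out of $\mathsf D$, part (b) also holds for $G_T/T$.

**Corollary 3.10 (Power Rules).** Every admissible rule within constant factors of (1) has exponent
$$
\kappa=\max\left\{0,\ \min\left\{1-\alpha-\nu,\ \ 2\alpha,\ \ 2\beta,\ \ 1-\frac{\beta-\nu}{\min\{\alpha,1/2\}}\right\}\right\}.
$$
Its worst-case error tends to zero on every class if and only if $\beta<\alpha+\nu<1$ and $\beta<\nu+1/2$.

Both choices of $\eta_v$ in (1) give the same formula. Keeping $v$ slower than $y$ therefore does not change the exponent.

**Corollary 3.11 (Maximum Hierarchy).** Let $Y=\max_bM^b$ and
$$
\eta_x=\frac1{Y^{1/3}\log(eY)},\qquad\eta_y=(M^y)^{-1/3},\qquad\eta_v=(M^v)^{-1/3}. \tag{2}
$$
Let $\zeta=\sup_{i,x}\|g_i(w^*(x))-g(w^*(x))\|$. On $\mathcal P(L)$,
$$
\mathcal E_T\le C(L,W)\,\frac{(1+\zeta^2T)^{1/3}\log^2(2+\zeta^2T)}{T}.
$$

**Corollary 3.12 (Optimal Hierarchies).** The largest exponent is

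1. $1/2$ among admissible rules for which $\eta_x$ depends only on $X$;
2. $(\sqrt{17}-3)/2$ among admissible rules with $\eta_x=\varphi_1(X)\varphi_2(Z)$;
3. $2/3$ among all admissible rules.

No admissible rule has rate $O(T^{-2/3})$.

Corollaries 3.10–3.12 remain true when the error is measured by $G_T/T$ alone.

**Remark 3.13 (AdaSDBO).** Here $\eta_x(T,T)\asymp1/T$, so Lemma 3.6 gives $\sup G_T/T\ge c$ for every $T$. Appendix C.2 also gives, for each $k>0$, one fixed instance with $G_T/T=\Omega(T^{-k})$. In these instances $v\equiv v^*\equiv0$ and both agents have identical accumulators. Neither the projection nor the way the accumulators are averaged affects the run.

This contradicts the main theorem of Zhai et al. Their Appendices D.3 and D.4 treat each $g_i^y$ and $g_i^v$ as zero at $w^*(x)$, although only the averages vanish. The resulting logarithmic bound on the accumulators fails under heterogeneity.

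Our instances are heterogeneous at both levels. They do not conflict with the hyperparameter experiments of that paper, where $g_i^x$ is the same function for all agents. They also do not affect the centralized result of Yang et al. (2025).

## 4 Conclusions and Limitations

Three explicit costs determine the worst-case rate of an admissible hierarchy up to $\log T$. Coupling the upper stepsize to the inner accumulators improves the best exponent, and a maximum improves it further than any product can.

The analysis is deterministic, the upper bounds need Assumption 3.2, and we report no experiments. The bounds are sharp in $T$, and we have not optimized their dependence on $L$ or $W$. For rule (2) our constant contains $e^{1/\theta}$. Replacing $\log(eY)$ by $Y^\delta$ changes this factor to $\theta^{-1/\delta}$ and lowers the exponent by $\delta$. The hard instances in Theorem 3.9 depend on the rule and the horizon. Rules whose upper stepsize distinguishes $M^y$ from $M^v$ remain unclassified.

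## A Proof Sketch

**Step 1.** We bound the inner iterates and write the network average as a perturbed centralized iteration (Appendices B.1 and B.2).

**Step 2.** We divide time into $O(\log T)$ epochs in which no accumulator doubles, and bound the error of each epoch by the three costs (Appendix B.3).

**Step 3.** For the lower bounds, we add coordinates on which two agents have opposite gradients. They drive the accumulators to chosen values without changing $\Phi$ (Appendix C.1).

**Step 4.** We realize each cost. For stalling and lag, we prescribe the computed upper direction and interpolate an objective that produces it. A feedback rule keeps the lag objective bounded (Appendices C.2–C.4).

**Step 5.** We combine the bounds and optimize over rules (Appendix D).

Throughout, $\eta_{\max}=\max_b\eta_b(1,1,1)$.

## B Proof of Lemma 3.5

In this appendix, constants in $\lesssim$ and $\asymp$ depend only on $L$, $W$ and the rule.

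Under Assumption 3.1, $y^*$ and $\nabla\Phi$ are Lipschitz with constants depending only on $L$ (Ghadimi and Wang, 2018, Lemma 2.2). So is $v^*$, as a product of bounded Lipschitz maps. We also have $\|y^*\|,\|v^*\|\le L^2$ and $\|\nabla\Phi\|\lesssim1$. Each $g_i$ is Lipschitz on sets where $v$ is bounded.

### B.1 The Upper Bound of the Inner Iterates

Unrolling Algorithm 1 gives
$$
\hat M^b_{i,t}=1+\sum_{k\le t}\sum_j[W^{t-k}]_{ij}\|g^b_{j,k}\|^2. \tag{3}
$$
Fix $b\in\{y,v\}$, and write $z$ for an agent's copy of that variable. In both cases,
$$
\langle z,g_i^b\rangle\ge\|z\|^2/L-L\|z\|,\qquad\|g_i^b\|\le L(1+\|z\|).
$$
If $\|z\|\ge2L^2$, these give $\langle z,g_i^b\rangle\ge\|g_i^b\|^2/(8L^3)$. A stepsize at most $1/(4L^3)$ then does not increase $\|z\|^2$, and any stepsize increases it by at most $\eta_{\max}^2\|g_i^b\|^2$. If $\|z\|\le2L^2$, the local step ends in a ball of fixed radius $R\ge L$.

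Choose $B$ such that $\eta_b(M)\le1/(4L^3)$ whenever $M^b>B$. Mixing takes convex combinations, so
$$
\max_i\|z_{i,t}\|^2\le R^2+\eta_{\max}^2\sum_{k<t}\sum_i\|g^b_{i,k}\|^2\,\mathbb 1\{\hat M^b_{i,k}\le B\}.
$$
Choose $k_0$ such that all entries of $W^k$ are at least $1/(2n)$ for $k\ge k_0$. Let $k^*<t$ be the last time at which an indicator equals one, if there is such a time. By (3), the terms with $k\le k^*-k_0$ sum to at most $2nB$. At most $nk_0$ other terms are nonzero, and each is at most $B$.

Hence all $y_{i,t}$, $v_{i,t}$, $g_{i,t}$ and $u_t^b$ are bounded by a constant.

### B.2 The Upper Bounds of Stepsize Inconsistencies and Consensus Errors

Put $s^b_t=M^b_{t+1}-M^b_t=\frac1n\sum_i\|g^b_{i,t}\|^2\lesssim1$. By (3),
$$
|\hat M^b_{i,t}-M^b_t|\lesssim\sum_{k\le t}\rho^{t-k}s^b_k\lesssim1.
$$
Condition 2 of Definition 2.2 now gives
$$
\left|\frac{\eta_b(\hat M_{i,t})}{\eta_b(M_t)}-1\right|\lesssim\delta_t:=\sum_{b'}\sum_{k\le t}\rho^{t-k}\frac{s_k^{b'}}{M_k^{b'}} .
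$$
Young's convolution inequality yields
$$
\sum_t\delta_t^2\lesssim\sum_{b,k}\Big(\frac{s^b_k}{M_k^b}\Big)^2\lesssim\sum_{b,k}\Big(\frac1{M^b_k}-\frac1{M^b_{k+1}}\Big)\lesssim1.
$$
Define $d_t$ by $\bar w^b_{t+1}=\bar w^b_t-\eta_b(M_t)d_t^b$, and let $e_t=d_t-g(\bar w_t)$. Then
$$
\|d_t^b\|^2\lesssim s_t^b,\qquad\|e_t\|^2\lesssim\delta_t^2+\Delta_t.
$$
Mixing gives $\sqrt{\Delta_{t+1}}\le\rho\sqrt{\Delta_t}+C\big(\sum_b\eta_b(M_t)^2s_t^b\big)^{1/2}$, with $\Delta_0=0$. Thus $\Delta_t\lesssim1$, which proves $\mathcal E_T\lesssim1$. The convolution inequality also gives
$$
\sum_{t<T}\big(\Delta_t+\|e_t\|^2\big)\lesssim1+\sum_{t<T}\sum_b\eta_b(M_t)^2s_t^b. \tag{4}
$$

### B.3 The Upper Bound of the Error in an Epoch

An *epoch* is a maximal interval $I\subseteq[0,T)$ on which the three integers $j_b=\lfloor\log_2M_t^b\rfloor$ are constant. Since $M_T^b\lesssim N$, there are $O(\log N)$ epochs.

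Fix an epoch and put $M^b=\min\{N,2^{j_b}\}$. Abbreviate $\eta_b=\eta_b(M)$ and $r=r(X,Z)$, with $X$ and $Z$ taken from $M$. On $I$ we have $\eta_b(M_t)\asymp\eta_b$ and $\sum_Is_t^b\lesssim M^b$. Monotonicity gives $\eta_x/\eta_b\le r$ for $b\in\{y,v\}$. Define
$$
P_b=\sum_I\|d_t^b\|^2\lesssim M^b,\qquad U_b=\sum_I\|u_t^b\|^2,\qquad U=U_y+U_v,
$$
$$
E=\sum_I\|e_t\|^2,\qquad Q=E+\sum_b\big(\eta_b^{-1}+\eta_b^2M^b\big).
$$

**Inner variables.** At $\bar w_t$, strong convexity and Lipschitz continuity give
$$
\langle u^y,g^y\rangle\ge\frac{\|u^y\|^2}L,\qquad\langle u^v,g^v\rangle\ge\frac{\|u^v\|^2}L-C\|u^v\|\|u^y\|, \tag{5}
$$
$$
\|g^y\|+\|g^v\|+\|g^x-\nabla\Phi\|\lesssim\|u^y\|+\|u^v\|. \tag{6}
$$
Moreover, $u^b_{t+1}=u_t^b-\eta_b(M_t)d_t^b+O(\eta_x\|d_t^x\|)$. Squaring and using (5) and Young's inequality gives
$$
\|u^b_{t+1}\|^2\le\|u^b_t\|^2-c\eta_b\|u_t^b\|^2+C\eta_b\Big(\|e_t\|^2+r^2\|d_t^x\|^2+\eta_b\|d_t^b\|^2+\mathbb 1_{b=v}\|u_t^y\|^2\Big).
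$$
Sum over $I$, first for $y$ and then for $v$. Since $u_t^b$ is bounded,
$$
U\lesssim Q+r^2P_x+\eta_yP_y+\eta_vP_v.
$$
By (6), $\eta_bP_b=\sqrt{\eta_b^2P_b}\sqrt{P_b}\lesssim\sqrt{Q(U+Q)}$ for $b\in\{y,v\}$, so the last two terms can be absorbed. Separately, (5) gives $U\lesssim P_y+P_v+E\lesssim Z+E$. Together,
$$
U\lesssim Q+\min\{Z,\ r^2P_x\}. \tag{7}
$$

**Upper variable.** Smoothness gives
$$
\Phi(\bar x_{t+1})\le\Phi(\bar x_t)-\frac{\eta_x(M_t)}2\Big(\|d_t^x\|^2-\|d_t^x-\nabla\Phi(\bar x_t)\|^2\Big)+C\eta_x^2\|d_t^x\|^2.
$$
Summing and using (6) and $|\Phi|\le L$, we get $P_x\lesssim Q+U+\eta_xP_x$. Since $\eta_xP_x\lesssim\sqrt{QP_x}$,
$$
P_x\lesssim Q+U,\qquad\sum_I\|\nabla\Phi(\bar x_t)\|^2\lesssim P_x+U+E\lesssim Q+U. \tag{8}
$$

**Combination.** Choose $\theta$ small in terms of the constants in (7) and (8). If $r<\theta$, substituting (8) into (7) gives $U\lesssim Q$. If $r\ge\theta$, then $P_x\lesssim X$ and (7) give $U\lesssim Q+\Lambda_\theta(N)$.

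In either case, $U+\sum_I\|\nabla\Phi(\bar x_t)\|^2\lesssim E+\mathsf C_\theta(N)$. The right side of (4) is $O(\mathsf D(N)\log N)$. Summing over the epochs proves the lemma. ∎

## C Proofs of Lemmas 3.6–3.8

In this appendix, constants depend only on the rule and $\theta$ unless marked otherwise. Put $h=1/(2\eta_{\max})$ and $t_0=\lfloor T/2\rfloor$.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\int_0^1\psi=1/2$. Let $\pi$ denote a smooth compactly supported map that is the identity on the ball of radius $2+\eta_{\max}$ and has $\|\nabla^2\pi\|\le1/2$. Such a map is obtained by dilating a fixed cutoff of the identity.

### C.1 Supporting Constructions

**Pumps.** Every instance contains three additional scalar coordinates, with strengths $\zeta_b\in[0,1]$. Upper signs below belong to agent 1 and lower signs to agent 2.

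- The $x$-pump adds $\pm\zeta_x\pi(x')$ to $f_i$.
- The $y$-pump adds $\frac h2(y')^2\pm\zeta_yy'$ to $l_i$.
- The $v$-pump adds $\frac h2(y'')^2$ to $l_i$ and $\mp\zeta_v\sin y''$ to $f_i$.

These coordinates and their auxiliary partners start at zero. They contribute nothing to $\Phi$. The remaining terms of each instance are shared by the agents.

In each pump exactly one variable moves: $x'$, $y'$, or the auxiliary partner of $y''$. By induction the agents hold opposite values $\pm z_t$ of it, have equal accumulators, and use equal stepsizes $\eta_{b,t}$. The recursion is
$$
z_{t+1}=\tfrac12(z_t-\eta_{b,t}\xi_t),
$$
where $\xi_t=\zeta_x$ for the $x$-pump and $\xi_t=\zeta_b+hz_t$ for the others. It follows inductively that
$$
-\eta_{\max}\zeta_b\le z_t\le0,\qquad\zeta_b/2\le\xi_t\le\zeta_b,\qquad|z_{t+1}|\ge\eta_{b,t}\zeta_b/4. \tag{9}
$$
Thus pump $b$ adds between $\zeta_b^2/4$ and $\zeta_b^2$ to $M^b$ at every step.

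**Waiting phase.** From now on, $x$ denotes one further scalar upper coordinate. Given $\sigma>0$ and $\omega\ge0$, prescribe its computed direction to be $-\sigma_t$, where
$$
\sigma_{t+1}=(1+\eta_{x,t}+\omega)\sigma_t,\qquad t<t_0.
$$
During this phase only $x$ and the pumps move. The map $\sigma_0\mapsto\sigma_{t_0}$ is continuous, vanishes at $0$, and satisfies $\sigma_{t_0}\ge\sigma_0$. We can therefore choose $\sigma_0>0$ with $\sigma_{t_0}=\sigma$. Translate $x$ so that $x_{t_0}=0$. Telescoping gives
$$
|x_0|\le\sigma,\qquad\omega\sum_{t<t_0}\sigma_t^2\le\sigma^2,\qquad\sigma_{t+1}-\sigma_t=\Big(1+\frac\omega{\eta_{x,t}}\Big)(x_{t+1}-x_t). \tag{10}
$$

**Lemma C.1 (Interpolation).** Let $x_0<\dots<x_m$ have gaps $\ell_t=x_{t+1}-x_t$. Given slopes $p_t$, put $\Sigma_t=\sum_{k<t}\ell_k(p_k+p_{k+1})/2$. Suppose that $\ell_t,|p_t|,|\Sigma_t|\le B$ and $|p_{t+1}-p_t|\le B\ell_t$. Then some smooth $\phi$ satisfies $\phi'(x_t)=p_t$, with $\phi,\phi',\phi''$ bounded in terms of $B$.

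*Proof.* On $[x_t,x_{t+1}]$ set $\phi'(x)=p_t+(p_{t+1}-p_t)\psi((x-x_t)/\ell_t)$. Beyond each end, use $\psi$ to bring $\phi'$ to zero within unit distance. With $\phi(x_0)=0$ we have $\phi(x_t)=\Sigma_t$, and the bounds follow. ∎

**Lemma C.2 (Tracking Delay).** Let $x_{t+1}=x_t+\ell_t$ with $\ell_t\ge0$, let $\gamma_t\in[0,1]$, and let $A$ be $C^2$. Starting from $z_0=A(x_0)$ and $\tau_0=0$, define
$$
z_{t+1}=z_t-\gamma_t(z_t-A(x_t)),\qquad\tau_{t+1}=(1-\gamma_t)\tau_t+\ell_t.
$$
Then $u_t=z_t-A(x_t)$ satisfies
$$
|u_t|\le\|A'\|_\infty\tau_t,\qquad|u_{t+1}-u_t|\le\|A'\|_\infty(\gamma_t\tau_t+\ell_t),
$$
$$
|u_t+\tau_tA'(x_t)|\le\|A''\|_\infty\,\tau_t\max_{k\le t}\tau_k.
$$

*Proof.* The identity $u_{t+1}=(1-\gamma_t)u_t-(A(x_{t+1})-A(x_t))$ gives the first two bounds. For $R_t=u_t+\tau_tA'(x_t)$, Taylor's formula gives $|R_{t+1}|\le(1-\gamma_t)|R_t|+\|A''\|_\infty\ell_t\tau_{t+1}$. The third bound follows by induction. ∎

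### C.2 The Lower Bound from Stalling

Take $\zeta_x=\zeta_y=1$ and $\zeta_v=0$. Run the waiting phase with $\sigma=1$ and $\omega=0$. Then prescribe the direction $-1$ for
$$
t_0\le t\le t_0+\min\{T/4,\ 1/\eta_x(T,T)\}.
$$
At these times $X\asymp Z\asymp T$. Hence $\eta_{x,t}\asymp\eta_x(T,T)$, and the distance travelled is $O(1)$.

By (10), Lemma C.1 provides a function $\phi$ whose slopes are the prescribed directions. Add $\phi(x)$ to both $f_i$. By induction, Algorithm 1 follows the prescribed run. Since $\Phi=\phi$, we have $\|\nabla\Phi\|=1$ at all the displayed times. This proves Lemma 3.6. ∎

For the fixed instance in Remark 3.13, use the same pumps with $\phi(x)=\delta(1-\cos x)$ and $x_0=1$. AdaSDBO then has $\eta_{x,t}\le C/(t+1)$, with $C$ independent of $\delta$. If $C\delta\le1/2$, then
$$
x_t\ge x_{t+1}\ge\Big(1-\frac{C\delta}{t+1}\Big)x_t>0.
$$
Thus $x_t\gtrsim(t+1)^{-2C\delta}$ and $G_T/T\gtrsim\delta^2T^{-4C\delta}$. The exponent can be made arbitrarily small.

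### C.3 The Lower Bound from Disagreement

Take $\zeta_b=1$ and the other strengths zero. Put $\epsilon=4^{-K-1}\eta_b(M)$. If $b\in\{x,y\}$, add to both $f_i$ the term
$$
h\epsilon^2\sin(x/\epsilon)\,\chi(z/\epsilon),\qquad x_0=0.
$$
Here $z$ is the pump coordinate, and $\chi$ is smooth, supported in $(-1,1)$, with $\chi(0)=1$. This term has $C^2$ norm $O(1)$. At $t=0$ its only nonzero partial derivative is $h\epsilon\le1/2$, in the direction $x$. Hence $|x_1|\le\epsilon/2$.

We claim that $|z_t|\ge\epsilon$ for $1\le t\le M^b$. As long as this holds, the new term has zero gradient at both agents after time $0$. For $t<M^b$ we then have $\hat M_{i,t}\le4M$ coordinatewise, so $\eta_{b,t}\ge4^{-K}\eta_b(M)$. By (9), $|z_{t+1}|\ge\epsilon$, which proves the claim.

Thus $\Delta_t\ge\epsilon^2$ at these times. If $b\in\{x,y\}$, the hypergradient is evaluated at $z=0$, which is the network average for $b=x$ and the lower-level solution for $b=y$. Its $x$-component is $h\epsilon\cos(x_1/\epsilon)\ge h\epsilon/2$. Summing over $1\le t\le\min\{M^b,T-1\}$ proves Lemma 3.7. ∎

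### C.4 The Lower Bound from Lag

Let $\varepsilon\in(0,1)$ be a small constant, to be fixed in terms of the rule and $\theta$. Unmarked constants do not depend on $\varepsilon$. Put
$$
\sigma=\frac{\varepsilon\omega}{\eta_x(X,Z)},\qquad\bar a=\varepsilon^{-1/2},\qquad\zeta_x^2=\frac XT,\qquad\zeta_y^2=\zeta_v^2=\frac ZT.
$$
The hypotheses give $\sigma\le\varepsilon/\theta$ and $\sigma^2H\le X$. Also $\omega\lesssim1$.

**Part I: The instance.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\vartheta(x)=x\psi(x/\varepsilon^2)$ and
$$
A_y(x)=e^{\mathrm i\vartheta(x)},\qquad A_v(x)=a(x)e^{\mathrm i\vartheta(x)}.
$$
The real amplitude $a$ equals $a_0=\bar a$ on $(-\infty,1]$. For each integer $k\ge1$,
$$
a(x)=a_{k-1}+(a_k-a_{k-1})\psi(2(x-k))\quad\text{on }[k,k+1].
$$
The values $a_k\in\{\pm\bar a\}$ are chosen in Part IV. The estimates before that hold for every choice.

With a new lower variable $y\in\mathbb C$, add to both agents' objectives
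$$
l=\tfrac h2|y|^2-h\langle\pi(y),A_y(x)\rangle,\qquad f=\phi(x)+h\langle A_v(x),\pi(y)-A_y(x)\rangle.
$$
This $l$ is $h/2$-strongly convex in $y$, with minimizer $A_y(x)$. Hence $\Phi=\phi$. For $|y|\le1$, the directions in these coordinates are
$$
g^y=h(y-A_y),\qquad g^v=h(v-A_v),\qquad g^x=\phi'+\langle A_v',g^y\rangle+\langle A_y',g^v\rangle. \tag{11}
$$
Start from $y_0=1$ and $v_0=\bar a$. Since $h\eta_{b,t}\le1/2$, each $y_t$ is a convex combination of values of $A_y$, so (11) always applies.

Run the waiting phase with parameters $\sigma$ and $\omega$. There $x_t\le0$, so $g^y=g^v=0$. In the *active phase* $t_0\le t\le t_0+H/4$, prescribe $g^x_t=-\sigma$. By (11), the slopes that $\phi$ must have are $p_t=-\sigma_t$ in the waiting phase and
$$
p_t=-\sigma-\langle A_v'(x_t),g_t^y\rangle-\langle A_y'(x_t),g_t^v\rangle \tag{12}
$$
in the active phase.

**Part II: Stepsizes and delays.** We claim that $|g_t^y|,|g_t^v|\le1$ throughout the active phase. Suppose this holds before some time.

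Up to that time, the new coordinates add $O(H)=O(Z)$ to the inner accumulators. By (10), they add $O(\sigma^2/\omega+\sigma^2H)=O(X)$ to the upper one. Together with the pumps, this gives $\hat M_{i,t}\lesssim(X,Z,Z)$, and $\hat M_{i,t}\asymp(X,Z,Z)$ for $t\ge t_0$. In the active phase, therefore,
$$
\eta_{b,t}\asymp\eta_b(X,Z,Z),\qquad\ell_t:=x_{t+1}-x_t\asymp\varepsilon\omega.
$$
Apply Lemma C.2 from time $t_0$ to $b\in\{y,v\}$, with $\gamma_t=h\eta_{b,t}$. Its delays satisfy
$$
\tau_t^b\lesssim\varepsilon\omega\min\{H,\ 1/\eta_b(X,Z,Z)\}\le\varepsilon. \tag{13}
$$
Since $\|A_b'\|_\infty\lesssim\bar a$, the next directions are $O(\sqrt\varepsilon)$. For small $\varepsilon$ this proves the claim by induction.

Call an active time *settled* if $t\ge t_0+j$, where $j=\lceil1/(8\omega)\rceil$. Since $1/\omega\le H$ and $H\ge16$, there are at least $H/16$ settled times.

For the slower inner variable, $\gamma_t\le\min\{1/2,C\omega\}$. Any product of $j-1$ factors $1-\gamma_t$ is then bounded below. Keeping only the last $j$ increments of its delay, and using (13), gives
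$$
\tau_t^y+\tau_t^v\asymp\varepsilon\qquad\text{at settled times}. \tag{14}
$$
The first settled position is of order $\varepsilon$. For small $\varepsilon$, it lies in $(\varepsilon^2,1/2)$, and all active gaps are below $1/4$.

**Part III: The required slopes.** On $x\ge0$ we have $|\vartheta(x)-x|\le\varepsilon^2$. Replacing $\vartheta(x)$ by $x$ therefore changes $A_b$, and any convex combination of its values, by at most $\varepsilon^2\|A_b\|_\infty$. Apply the third bound of Lemma C.2 to the targets $e^{\mathrm ix}$ and $a(x)e^{\mathrm ix}$. At settled times this gives
$$
g_t^y=-h\tau_t^yA_y'(x_t)+O(\varepsilon^2),\qquad g_t^v=-h\tau_t^vA_v'(x_t)+O(\bar a\varepsilon^2).
$$
For $x>\varepsilon^2$ we have $\langle A_y',A_v'\rangle=a$. So (12) becomes
$$
p_t=-\sigma+h(\tau_t^y+\tau_t^v)\,a(x_t)+O(\varepsilon^{3/2}).
$$
Recall that $\sigma\lesssim\varepsilon$. By (14), we can now fix $\varepsilon$ so small that
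$$
p_t\operatorname{sign}a(x_t)\ge c\sqrt\varepsilon\qquad\text{at settled times with }|a(x_t)|=\bar a. \tag{15}
$$

By (13), $h\eta_{b,t}\tau_t^b\lesssim\ell_t$. The second bound of Lemma C.2 and (12) then give $|p_{t+1}-p_t|\le C_\varepsilon\ell_t$ in the active phase. In the waiting phase the same bound follows from (10), because $\omega\lesssim\eta_x(X,Z)\lesssim\eta_{x,t}$. All $p_t$ are $O(1)$.

**Part IV: Keeping the objective bounded.** Let $\Sigma_t$ be as in Lemma C.1. When the run crosses an integer $k\ge1$, so that $x_t\le k<x_{t+1}$, record $\Sigma^{(k)}=\Sigma_t$. Set $a_k=-\bar a$ if $\Sigma^{(k)}\ge0$, and $a_k=\bar a$ otherwise. This choice uses only $a$ on $(-\infty,k]$, so the definition is not circular. For integers that are never crossed, set $a_k=a_{k-1}$.

There is a constant $B$ such that $|\Sigma_t|\le B$ up to the first record, and $\Sigma_t$ varies by at most $B$ from each record to the next one or to the end of the active phase. Suppose that $|\Sigma^{(k)}|>B$. Then $k\ge2$, and $\Sigma^{(k-1)}$ has the same sign as $\Sigma^{(k)}$. Hence $a$ is constant on $[k-\frac12,k+1]$, with the opposite sign. By (15), $|\Sigma^{(k+1)}|\le|\Sigma^{(k)}|$.

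It follows that all records are at most $2B$ in absolute value, and that $|\Sigma_t|\le3B$ for all $t$.

Lemma C.1 now provides $\phi$. The resulting instance lies in $\mathcal P(L)$, with $L$ depending only on the rule and $\theta$. By (11), (12) and induction, Algorithm 1 follows the prescribed run.

Finally, $|a|<\bar a$ only on intervals $(k,k+\frac12)$ with $k\ge1$. Each such interval that the run enters is preceded by $[k-\frac12,k]$, which is fully traversed at settled times and has $|a|=\bar a$. The gaps are all comparable, so (15) applies at a constant fraction of the settled times. All of these times are less than $T$. Hence $G_T\gtrsim\varepsilon H$, which proves Lemma 3.8. ∎

## D Proofs of Theorem 3.9 and the Corollaries

### D.1 Proof of Theorem 3.9

Part (a) follows from Lemma 3.5, since $\mathsf C_\theta$ is nondecreasing and $N\le T$.

For (b), it suffices to realize each cost, capped at $T$. Lemma 3.6 already gives $G_T\gtrsim1$, so values below $16$ can be ignored.

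- **Disagreement.** Lemma 3.7 realizes $\mathsf D$.
- **Stalling.** Lemma 3.6 suffices unless $\lambda(T,T)<\eta_x(T,T)$ and $1/T<\eta_x(T,T)$. In that case Lemma 3.8 applies with $X=Z=H=T$.
- **Lag.** Let $(X,Z)$ attain $H=\Lambda_\theta(T)$. If $H<1/\lambda(X,Z)$, then $H\le\min\{T,\mathsf S(T)\}$, which is already realized. Otherwise $\omega=\lambda(X,Z)$. The hypotheses of Lemma 3.8 then read $r\ge\theta$ and $H\le r^2X$, and both hold.

The consensus error was needed only for the term $b=v$ of $\mathsf D$. ∎

### D.2 Proof of Corollary 3.10

We have $\mathsf S\asymp T^{\max\{\alpha+\nu,\beta\}}$ and $\mathsf D\asymp1+T^{1-2\min\{\alpha,\beta\}}$. The order of $\mathsf D$ is attained with $b\in\{x,y\}$. Put $d=\beta-\nu$, so that $r\asymp Z^dX^{-\alpha}$.

If $d\le0$, then $r\lesssim1$, and $r\ge\theta$ bounds $X$. Hence $\Lambda_\theta=O(1)$.

If $d>0$, the order of $\Lambda_\theta$ is attained at $Z=T$. We must maximize $T^{2d}X^{1-2\alpha}$ over $1\le X\lesssim\min\{T,T^{d/\alpha}\}$. The maximum is at the left end if $\alpha\ge1/2$, and at the right end otherwise. For each fixed $\theta$ and large $T$, this gives
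$$
\Lambda_\theta\asymp\min\big\{T,\ T^{d/\min\{\alpha,1/2\}}\big\}.
$$
If $\beta>\alpha+\nu$, this is already of order $T$, so the term $T^\beta$ in $\mathsf S$ is redundant. Thus $\mathcal R_\theta(T)\asymp T^{-\kappa}$, and Theorem 3.9 gives both claims. ∎

### D.3 Proof of Corollary 3.11

For rule (2), $r\le1/\log(eY)$. So $r\ge\theta$ implies $Y\le e^{1/\theta}$, and $\Lambda_\theta\le e^{1/\theta}$. The other two costs give $\mathsf C_\theta(N)\lesssim N^{1/3}\log N$.

Comparing $g_i(w_{i,t})$ with $g_i(w^*(\bar x_t))$ gives
$$
s_t^b\lesssim\zeta^2+\|\nabla\Phi(\bar x_t)\|^2+\|u_t^y\|^2+\|u_t^v\|^2+\Delta_t.
$$
Summing and applying Lemma 3.5, we obtain $N\lesssim1+\zeta^2T+N^{1/3}\log^2N$. Hence $N\lesssim1+\zeta^2T$. A second application of Lemma 3.5 proves the bound. ∎

### D.4 Proof of Corollary 3.12

By Corollaries 3.10 and 3.11, the last three rules of Table 1 attain the stated exponents. It remains to prove optimality.

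Suppose a rule has rate $O(T^{-k})$ with $0<k<1$, even just for $G_T/T$. Theorem 3.9(b) gives, for large $T$,
$$
\eta_x(T,T)\gtrsim T^{k-1},\qquad\eta_x(T,1)\lesssim T^{-k/2},\qquad\eta_y(1,T,1)\lesssim T^{-k/2}, \tag{16}
$$
and $\Lambda_\theta(T)=O(T^{1-k})$ for every $\theta$. By monotonicity, $\lambda(X,T)\lesssim T^{-k/2}$ for all $X$.

**All rules.** If $k=2/3$, then (16) gives $r(T,T)\ge\theta$ for some fixed $\theta\in(0,1]$. Hence $\Lambda_\theta(T)\ge\theta^2T$, a contradiction. So no rule has rate $O(T^{-2/3})$.

**Uncoupled rules.** Here $\eta_x(1,T)$ is constant, so $r(1,T)\gtrsim T^{k/2}$. Hence $\Lambda_1(T)\gtrsim T^k$, which forces $k\le1/2$.

**Product rules.** By (16), $\varphi_1(s)\lesssim s^{-\alpha}$ holds with $\alpha=k/2$. We show that any such bound implies another one.

The first inequality of (16) gives $\varphi_2(T)\gtrsim T^{\alpha+k-1}$. Take $s=BT^{1-k}$, with $B$ so large that $s>\Lambda_1(T)$. For large $T$ we have $s\le T$. Then $r(s,T)<1$, since otherwise $\Lambda_1(T)\ge s$. Therefore
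$$
\varphi_1(s)\le\frac{\lambda(s,T)}{\varphi_2(T)}\lesssim T^{-(\alpha+3k/2-1)}.
$$
By monotonicity this extends to all large $s$, as $\varphi_1(s)\lesssim s^{-\alpha'}$ with
$$
\alpha'=\alpha+\frac{k\alpha+3k/2-1}{1-k}.
$$
If $k^2+3k>2$, iterating from $\alpha=k/2$ makes the exponent arbitrarily large. This contradicts $\varphi_1(s)\gtrsim s^{-K}$, which follows from admissibility. Hence $k\le(\sqrt{17}-3)/2$. ∎
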